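# Convergence rates of ε-quasi-solutions in convex polynomial multiobjective problems with semialgebraic order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cone-convex polynomial multiobjective problem on a polyhedron of $\mathbb R^n$, ordered by a solid pointed closed convex semialgebraic cone $D\subset\mathbb R^m$. On bounded sets, its ε-quasi-solutions lie within $O(\varepsilon^{1/\gamma})$ of the weak efficient set. We study the worst possible $\gamma$ as a function of $n$, for a fixed cone and a fixed degree $d\ge2$. We prove that $\gamma=O(n^{e})$, where $e$ is the least dimension of a semialgebraic family of simplices covering a base of the polar cone. For every homogeneous cone of rank $r$, in particular for the Lorentz and semidefinite cones, the exact order is $n^{m-r}$. For every non-polyhedral semialgebraic cone, $\gamma\ge n-2$. Thus, within this class, an exponent independent of the number of variables exists exactly when the cone is polyhedral.

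**MSC:** 90C29, 90C31, 14P10

**Keywords:** Multiobjective optimization; ε-quasi-solutions; Error bounds; Homogeneous cones; Łojasiewicz inequality

## 1. Introduction

The subject of this paper is the problem

$$D-\operatorname{Min}\{f(x):x\in C\},\tag{$\mathcal P$}$$

where $C\subset\mathbb R^n$ is a nonempty polyhedron, $D\subset\mathbb R^m$ is a solid pointed closed convex cone, and $f:\mathbb R^n\to\mathbb R^m$ is a $D$-convex polynomial map. We fix $q\in\operatorname{int}(D)$.

Loridan [2] introduced approximate quasi-solutions for the Pareto order, in connection with Ekeland's variational principle [3]. We use their weak version for a general cone.

**Definition 1.1.** Let $\varepsilon\ge0$. A point $x\in C$ is a weak ε-quasi-solution of $(\mathcal P)$, written $x\in\mathrm{WQ}(\varepsilon)$, if

$$f(z)+\varepsilon\|z-x\|q-f(x)\notin-\operatorname{int}(D)\qquad\forall z\in C.$$

The set $\mathrm{WE}=\mathrm{WQ}(0)$ is the weak efficient set.

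Gutiérrez, López and Novo [1] developed quasi-solutions for non-Pareto orders. They asked whether these points approximate the exact solution set, and they analyzed their Painlevé–Kuratowski limit as $\varepsilon\to0$. A numerical procedure stops at a positive $\varepsilon$, so one also needs to know how fast the limit is approached, and how the order cone affects this speed.

**Definition 1.2.** A number $\gamma\ge1$ is admissible for $(\mathcal P)$ if for each $R>0$ there are $\kappa,\varepsilon_0>0$ such that

$$\operatorname{dist}(x,\mathrm{WE})\le\kappa\,\varepsilon^{1/\gamma}\qquad\text{whenever }0<\varepsilon\le\varepsilon_0,\ x\in\mathrm{WQ}(\varepsilon),\ \|x\|\le R.$$

We denote by $\gamma(D,n,d)$ the infimum of the numbers that are admissible for all problems $(\mathcal P)$ in $n$ variables with $\deg f\le d$ and $\mathrm{WE}\ne\emptyset$.

In scalar optimization, estimates of this kind are classical. See [4] for linear systems, [5] for quadratic and related problems, and [6] for convex polynomials.

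For the Pareto order, error bounds in terms of objective values are known for linear problems [7], for strongly convex problems [8], and for polynomial problems that are nondegenerate at infinity [9]. For semialgebraic data in general, effective Łojasiewicz inequalities such as those of [10,11] provide explicit exponents, but these grow exponentially with the number of variables.

For linear feasibility problems over semidefinite and other symmetric cones, Sturm [12] and Lourenço [13] obtained exponents bounded in terms of the rank of the cone alone. One might expect the same for $\gamma(D,n,d)$. We are not aware of earlier work that decides this, or that gives a bound polynomial in $n$ for non-polyhedral orders.

We address three questions: how large $\gamma(D,n,d)$ can be, what its exact order is for the classical cones, and which cones keep it bounded in $n$. The answers involve an integer $e(D)$, introduced in Definition 2.2. It counts the parameters needed to cover the polar cone by finitely generated subcones. It vanishes exactly for polyhedral cones, and $e(D)\le m-2$ if $m\ge2$.

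**Theorem 1.3.** *Let $D\subset\mathbb R^m$ be a solid pointed closed convex semialgebraic cone, and let $d\ge2$. There is $c=c(D,d)>0$ such that the following hold for all $n\ge1$.*

(a) $\gamma(D,n,d)\le c\,n^{e(D)}$.

(b) *If $D$ is homogeneous of rank $r$, then $e(D)=m-r$ and*
$$c^{-1}n^{m-r}\le\gamma(D,n,d)\le c\,n^{m-r}.$$

(c) *If $D$ is not polyhedral, then $\gamma(D,n,d)\ge n-2$.*

*Both lower bounds are realized by quadratic objectives.*

For instance, the order is $n^{m-2}$ for the Lorentz cone of $\mathbb R^m$, and $n^{r(r-1)/2}$ for the cone of real positive semidefinite $r\times r$ matrices. The theorem concerns exponents only: we do not estimate $\kappa$ or $\varepsilon_0$. We also leave open whether (a) is sharp for every semialgebraic cone with $e(D)\ge2$.

Section 2 fixes the notation and defines $e(D)$. Section 3 proves the main tool, a gap theorem for polynomials on a semialgebraic set. Section 4 derives part (a). Sections 5 and 6 establish parts (b) and (c), respectively.

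## 2. Notations and preliminaries

Norms are Euclidean. We write $C=\{x:Hx\le h_0\}$ and denote the rows of $H$ by $H_i$. The positive polar cone of $D$ is $D^+$, and

$$\Lambda=\{\lambda\in D^+:\langle\lambda,q\rangle=1\}$$

is a compact convex set of dimension $m-1$. We put $f_\lambda=\langle\lambda,f\rangle$. The $D$-convexity of $f$ means that $f_\lambda$ is convex for every $\lambda\in\Lambda$. Standard facts on semialgebraic sets are taken from [14].

The separation theorem and the sum rule for convex subdifferentials give the following well-known description.

**Lemma 2.1.** *For $x\in C$ and $\varepsilon\ge0$, the following are equivalent.*

(i) $x\in\mathrm{WQ}(\varepsilon)$.

(ii) *For some $\lambda\in\Lambda$, the point $x$ minimizes $f_\lambda+\varepsilon\|\cdot-x\|$ on $C$.*

(iii) *There are $\lambda\in\Lambda$ and a vector $u\ge0$, supported on the constraints active at $x$, such that $\|\nabla f_\lambda(x)+H^Tu\|\le\varepsilon$.*

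If $q'\in D$ and $aq-q'\in D$ with $a>0$, then the ε-quasi-solutions defined by $q'$, weak or not, belong to $\mathrm{WQ}(a\varepsilon)$. Our upper bound therefore applies to them, and $\gamma(D,n,d)$ does not depend on $q$. This number is invariant under linear isomorphisms of $\mathbb R^m$. It is nondecreasing in $d$ and, by adding dummy variables, in $n$.

**Definition 2.2.** For a semialgebraic cone $D$, we denote by $e(D)$ the least dimension of a compact semialgebraic set $S\subset\Lambda^m$ such that

$$\Lambda=\bigcup_{y\in S}\operatorname{co}\{y_1,\dots,y_m\}.\tag{1}$$

Taking closures preserves the dimension of a semialgebraic set. So it suffices to cover a dense subset of $\Lambda$, using a set $S$ that need not be closed. By Carathéodory's theorem, $e(D)=0$ exactly when $D$ is polyhedral. Joining one point of $\Lambda$ to all its relative boundary points shows that $e(D)\le m-2$ for $m\ge2$.

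We use Hoffman's bound [4] in the following standard form.

**Lemma 2.3.** *If the system $Bz\le b$ is consistent, the distance from any $z$ to its solution set is at most $\theta\|(Bz-b)_+\|$. Here $1/\theta$ is the least singular value among the matrices formed by linearly independent rows of $B$.*

If such a matrix has $k$ rows and $\Delta$ is one of its nonzero maximal minors, its least singular value is at least $|\Delta|/\|B\|^{k-1}$.

We also need two forms of the Bézout inequality (see [15]).

- If $Y$ is a complex affine variety of pure dimension $j$, and $W$ is an irreducible component of its intersection with hypersurfaces of degree at most $N$, then $\deg W\le N^{j-\dim W}\deg Y$.
- The closure of the image of an irreducible variety $W$ under a polynomial map of degree at most $N$ has degree at most $N^{\dim W}\deg W$.

## 3. A gap theorem for polynomials

Throughout this section, $S\subset\mathbb R^l$ is a compact semialgebraic set of dimension at most $e$. We show that each point of $S$ is very close to a point at which every polynomial of a given finite family either vanishes or is comparatively large. The statement is reminiscent of Philippon's criterion [16] over the complex numbers, but here the nearby point must be real and must belong to $S$.

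The first step is a Łojasiewicz inequality with an exponent of order $N^e$. Its proof is an instance of the critical point method (compare [17]).

**Proposition 3.1.** *There is $c_1=c_1(S)\ge1$ with the following property. Let $F,G,g_1,\dots,g_k$ be real polynomials of degree at most $N$, where $N\ge1$, and put*

$$T=\{y\in S:g_1(y)\ge0,\dots,g_k(y)\ge0\}.$$

*Suppose that $F,G\ge0$ on $T$, and that $G$ vanishes at every zero of $F$ in $T$. Then $G^{c_1N^e}\le\kappa F$ on $T$ for some $\kappa>0$.*

**Proof.** Fix compact semialgebraic sets $S=S_e\supset\dots\supset S_{-1}=\emptyset$ such that each $M_j=S_j\setminus S_{j-1}$ is empty or is open in the real regular locus of a complex variety $Y_j$ of pure dimension $j$ defined over $\mathbb R$. These choices depend only on $S$.

For $t>0$ in $G(T)$, let $\mu(t)>0$ be the minimum of $F$ on $T\cap\{G=t\}$, and let $E$ be the set of minimizers. Take the least $j$ with $E\cap S_j\ne\emptyset$. Then take a maximal index set $I$ such that $g=\sum_{i\in I}g_i^2$ vanishes somewhere on $E\cap S_j$.

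The set $E'=E\cap S_j\cap\{g=0\}$ is a compact subset of $M_j$. It has a compact neighborhood $B$ in $M_j$ on which $g_i>0$ for all $i\notin I$. Hence $E'$ is exactly the set of minimizers of $F$ on $B\cap\{g=0,\ G=t\}$.

Let $y_\rho$ minimize $F+\rho g$ on $B\cap\{G=t\}$. As $\rho\to\infty$, all cluster points of $y_\rho$ lie in $E'$. For large $\rho$ the point $y_\rho$ is therefore interior to $B$, and $dF+\rho\,dg$ and $dG$ are linearly dependent on the tangent space of $M_j$ at $y_\rho$. There are two cases.

1. If $g(y_\rho)=0$ for some large $\rho$, then $dg(y_\rho)=0$ and $y_\rho\in E'$. So $(\mu(t),t)$ is a critical value of $(F,G)$ on the regular locus of $Y_j$.
2. Otherwise, $(\mu(t),t,0)$ is a limit of critical values of $(F,G,g)$ on that locus, all with nonzero third coordinate.

In both cases the complex critical set is defined by Jacobian minors of degree $O(N)$, with a constant depending only on $S$. By the Bézout inequalities, the closure of the image of each of its irreducible components has degree $O(N^e)$. By Sard's theorem, this closure has dimension at most one in case 1 and at most two in case 2. In case 2 only closures not contained in the plane $\{g=0\}$ are relevant, and they meet this plane in points and curves of degree $O(N^e)$.

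Thus there are finitely many nonzero complex polynomials $P(s,t)$, of degree at most $c_1N^e$, such that every pair $(\mu(t),t)$ is a zero of one of them. Since $\mu(t)>0$, we may divide by a power of $s$ and assume $P(0,\cdot)\not\equiv0$. For small $t$,

$$t^{c_1N^e}\le\kappa'|P(0,t)|=\kappa'|P(0,t)-P(\mu(t),t)|\le\kappa\,\mu(t).$$

Where $G$ is bounded away from zero, the conclusion follows by compactness. $\square$

The second step describes all zero patterns of a family of polynomials by nonsingular equations, without raising the order of the degrees. The multiplier ideal argument below goes back to Esnault and Viehweg [18]. The separating polynomial $h$ is of the kind used in interpolation by Chardin and Philippon [19].

Let $\mathcal F$ be a finite family of real polynomials on $\mathbb R^l$. A *chart* for $\mathcal F$ consists of

- real linear coordinates $y=(v,w)\in\mathbb R^{l-p}\times\mathbb R^p$;
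- a real polynomial map $\varphi:\mathbb R^l\to\mathbb R^p$ and a real polynomial $h$;
- a subfamily $\mathcal F_0\subset\mathcal F$ whose members vanish on $\{y\in\mathbb R^l:\varphi(y)=0,\ h(y)\ne0\}$.

Put $J=\det\partial_w\varphi$, with $J=1$ if $p=0$, and $\mathcal Q=\{h,J\}\cup(\mathcal F\setminus\mathcal F_0)$. The chart *contains* $y$ if $\varphi(y)=0$ and no member of $\mathcal Q$ vanishes at $y$.

**Proposition 3.2.** *If the members of $\mathcal F$ have degree at most $N$, where $N\ge1$, then $\mathbb R^l$ is covered by finitely many charts in which $\varphi$, $h$ and $J$ have degree at most $l^{2l+2}N$.*

**Proof.** By Noetherian induction, it suffices to treat an irreducible real algebraic set $X\subset\mathbb R^l$, and to find a chart such that $\varphi$ vanishes on $X$ while no member of $\mathcal Q$ vanishes identically on $X$.

*Choice of a variety.* Let $Z_k\subset\mathbb C^l$ be the common zero set of all polynomials of degree at most $l^{2k}N$ that vanish on $X$. Let $\delta_k$ be the largest dimension of an irreducible component of $Z_k$ containing $X$. This sequence is nonincreasing, so $\delta_k=\delta_{k+1}$ for some $k\le l$.

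Put $N'=l^{2k}N$, and take a component $V\supset X$ of $Z_{k+1}$ of dimension $\delta_{k+1}$. Then $V$ is also a component of $Z_k$, and

$$\text{a polynomial of degree at most }l^2N'\text{ vanishes on }X\text{ if and only if it vanishes on }V.\tag{2}$$

Let $\mathcal F_0$ consist of the members of $\mathcal F$ that vanish on $X$, and put $p=\operatorname{codim}V$. If $p=0$, we take $h=1$ and are done. Assume $p\ge1$.

*Nonsingular equations.* Homogenize the equations of $Z_k$ in degree $N'$, and let $\mathfrak a$ be the ideal sheaf they generate on $\mathbb P^l$. Let $\theta$ be the log canonical threshold of $\mathfrak a$ at the generic point of $V$, so that $0<\theta\le p\le l$. Let $\mathcal J=\mathcal J(\mathfrak a^\theta)$ be the multiplier ideal [20, Chapter 9].

At the generic point of $V$, the ideal $\mathcal J$ is the maximal ideal. Indeed, $V$ is a component of the zero set of $\mathfrak a$. So on a log resolution the only conditions defining this stalk are

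$$\operatorname{ord}_E\ge\lfloor\theta a_E\rfloor-k_E$$

for divisors $E$ with center $V$, where $a_E=\operatorname{ord}_E\mathfrak a$ and $k_E$ is the coefficient of $E$ in the relative canonical divisor. Since $\theta=\min_E(k_E+1)/a_E$, the right sides are at most $1$, and one of them equals $1$.

The sheaf $\mathfrak a(N')$ is globally generated. Nadel's vanishing theorem [20, Section 9.4] therefore gives

$$H^i(\mathbb P^l,\mathcal J(s-l-1))=0\qquad\text{for }i>0\text{ and integers }s>\theta N'.$$

In particular, $H^i(\mathbb P^l,\mathcal J(lN'-i))=0$ for all $i>0$. By Mumford's regularity theorem [20, Section 1.8], $\mathcal J(lN')$ is globally generated.

Hence there are polynomials $\varphi_1,\dots,\varphi_p$ of degree at most $lN'$ that vanish on $V$ and have independent differentials at its generic point. Their real and imaginary parts vanish on $X$, and thus on $V$ by (2). So we may choose the $\varphi_i$ real.

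In generic real linear coordinates $(v,w)$, we have $J\not\equiv0$ on $V$, and the projection of $V$ to the $v$-space is a finite branched covering on which $\|w\|=O(1+\|v\|)$. Since $\deg J\le l^2N'$, (2) gives $J\not\equiv0$ on $X$.

*Removal of the other zeros of $\varphi$.* Define

$$\Delta(v,w,a)=\det\int_0^1\partial_w\varphi\bigl(v,a+s(w-a)\bigr)\,ds,\qquad h(v,w)=\sum_{a:\,(v,a)\in V}\Delta(v,w,a),$$

where the fiber is counted with multiplicities. By Riemann's extension theorem and Liouville's theorem, $h$ is a polynomial of degree at most $l^2N'$.

Suppose $\varphi(v,w)=0$, $(v,a)\in V$ and $a\ne w$. The matrix defining $\Delta$ maps $w-a$ to $\varphi(v,w)-\varphi(v,a)=0$, so $\Delta(v,w,a)=0$. Consequently $h=0$ on $\{\varphi=0\}\setminus V$. For the same reason $h=J$ on the unbranched fibers of $V$, and hence on all of $V$.

In particular, $h$ takes real values at the real zeros of $\varphi$, so we may replace its coefficients by their real parts. By (2), the members of $\mathcal F_0$ vanish on $V$. We have obtained the required chart. $\square$

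**Theorem 3.3.** *For every integer $K\ge1$ there is $c_2=c_2(S,K)\ge1$ with the following property. Let $\mathcal F$ be a finite family of real polynomials of degree at most $N$, where $N\ge1$. There is $t_0>0$ such that, for all $t\in(0,t_0]$ and $y\in S$, one can find $y'\in S$ and $\sigma\in[t^{c_2N^e},t]$ satisfying*

$$\|y-y'\|\le\sigma^K,\qquad\text{and}\qquad P(y')=0\ \text{ or }\ |P(y')|\ge\sigma/2\quad\forall P\in\mathcal F.$$

The exponent does not depend on the cardinality of $\mathcal F$. This matters because we shall apply the theorem to all minors of a matrix.

**Proof.** The closed set $S$ is a finite union of sets defined by non-strict polynomial inequalities [14, Section 2.7]. Add these polynomials to $\mathcal F$. This multiplies $N$ by at most a constant depending on $S$.

Take finitely many charts from Proposition 3.2, indexed by $i$, and put

$$a_i=\|\varphi_i\|^2,\qquad b_i=\min_{P\in\mathcal Q_i}|P|,\qquad K'=2K+6.$$

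We claim that, for a suitable $L=c_2N^e$ and all small $t$, each $y\in S$ has an index $i$ with

$$a_i(y)\le t^{K'},\qquad a_i(y)\le b_i(y)^{K'},\qquad b_i(y)\ge t^L.\tag{3}$$

Suppose this fails at $(y,t)$, where $t\le1$. We can split the indices into sets $I_1,I_2,I_3$, and choose $P_i\in\mathcal Q_i$ for $i\in I_2\cup I_3$, so that

$$a_i(y)>t^{K'}\ \ (i\in I_1),\qquad a_i(y)>P_i(y)^{K'}\ \ (i\in I_2),\qquad|P_i(y)|<t^L\ \ (i\in I_3).$$

Among the polynomials $a_i$ with $i\in I_1$, let $G$ be one that is smallest at $y$. If $I_1=\emptyset$, let $G=1$. Put $F=\sum_{i\in I_3}P_i^2$ and

$$T=\{z\in S:\ a_i(z)\ge G(z)\ \ (i\in I_1),\quad a_i(z)\ge P_i(z)^{K'}\ \ (i\in I_2)\}.$$

Then $y\in T$. Suppose $z\in T$ and $F(z)=0$. A chart $i$ containing $z$ has $a_i(z)=0<b_i(z)$. As $K'$ is even, $i\notin I_2\cup I_3$. So $i\in I_1$, and $G(z)=0$.

Proposition 3.1 now gives $G^{L'}\le\kappa F$ on $T$, where $L'=c'N^e$ and $c'\ge1$ depends only on $S$ and $K$. Only finitely many triples $(F,G,T)$ can occur, so one $\kappa$ serves for all. Evaluating at $y$ gives $t^{K'L'}\le\kappa|I_3|\,t^{2L}$. For $L=K'L'$ and small $t$ this is impossible, which proves the claim.

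Take $i$ as in (3) and put $\sigma=\min\{t,b_i(y)\}$. Then $\|\varphi_i(y)\|\le\sigma^{K+3}$ and $|J_i(y)|\ge\sigma$. If the chart has no equations, put $y'=y$. Otherwise write $y=(v,w_0)$. The inverse of $\partial_w\varphi_i(y)$ has norm $O(1/\sigma)$. For small $t$, the map

$$w\mapsto w-(\partial_w\varphi_i(y))^{-1}\varphi_i(v,w)$$

is therefore a contraction of the closed ball with center $w_0$ and radius $\sigma^{K+1}$ into itself. Its fixed point gives a real zero $y'$ of $\varphi_i$ with $\|y'-y\|=O(\sigma^{K+1})$, uniformly in $y$.

For small $t$, this distance is at most $\sigma^K$, and every member of $\mathcal Q_i$ keeps its sign and has modulus at least $\sigma/2$ at $y'$. In particular $h_i(y')\ne0$, so the remaining members of $\mathcal F$ vanish at $y'$. Every inequality $P(y)\ge0$ with $P\in\mathcal F$ thus persists at $y'$, and so $y'\in S$. $\square$

## 4. An upper bound for semialgebraic cones

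In this section we fix a problem $(\mathcal P)$ with $\deg f\le d$, where $d\ge2$, and a radius $R$. The letter $\kappa$ denotes positive constants depending only on these data. Its value may change from line to line.

Let $A(\lambda)$ be the mean of $\nabla^2f_\lambda$ over the unit ball, and put $b(\lambda)=\nabla f_\lambda(0)$. Both are linear in $\lambda$. The next lemma is a uniform version of the known growth of convex polynomials transversally to their affine directions (compare [6,21]).

**Lemma 4.1.** *Let $\lambda\in\Lambda$. Then $\nabla f_\lambda(x)-b(\lambda)$ lies in the range of $A(\lambda)$ for every $x$. Moreover, for $\|x\|\le R$ and $w\in\mathbb R^n$,*

$$f_\lambda(x+w)-f_\lambda(x)-\langle\nabla f_\lambda(x),w\rangle\ge\kappa^{-1}\min\{\|A(\lambda)w\|,\|A(\lambda)w\|^d\}.$$

**Proof.** Write $A=A(\lambda)$. If $Aw=0$, positive semidefiniteness gives $\nabla^2f_\lambda(z)w=0$ on the unit ball, hence everywhere. This proves the first assertion.

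Put $\psi(z)=f_\lambda(z)-f_\lambda(x)-\langle\nabla f_\lambda(x),z-x\rangle$, a nonnegative convex polynomial. Suppose $\psi(x+w)\le\theta$, where $0<\theta\le1$. The polynomial $s\mapsto\psi(x+sw)$ is bounded by $\theta$ on $[0,1]$, and hence by $\kappa\theta(1+|s|)^d$ on $\mathbb R$. For $\|z\|\le1$ and $|s|\le\theta^{-1/d}$, convexity gives

$$0\le\psi(z+sw)\le\tfrac12\psi(2z-x)+\tfrac12\psi(x+2sw)\le\kappa.$$

So the second derivative of $s\mapsto\psi(z+sw)$ at $0$ is at most $\kappa\theta^{2/d}$. Averaging over $z$ yields

$$\|Aw\|^2\le\|A\|\langle Aw,w\rangle\le\kappa\theta^{2/d}.$$

This proves the inequality when $\|Aw\|\le1$. When $\|Aw\|>1$, use $\psi(x+w)\ge\|Aw\|\,\psi(x+w/\|Aw\|)$. $\square$

**Proof of Theorem 1.3(a).** Take $S$ of dimension $e=e(D)$ satisfying (1). Let $\mathcal F$ be the family of all minors of the matrix

$$M(y)=\bigl[A(y_1),\dots,A(y_m),\ b(y_1),\dots,b(y_m),\ H^T\bigr].$$

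This matrix has $n$ rows, so its minors have degree at most $n$ in $y$. Put $K=2dm+1$ and $\gamma=Kc_2(S,K)\,n^e$. We show that $\gamma$ is admissible.

Let $x\in\mathrm{WQ}(\varepsilon)$ with $\|x\|\le R$, and put $t=\varepsilon^{1/\gamma}$. All smallness requirements on $\varepsilon$ below are independent of $x$.

*Step 1: moving the simplex.* By Lemma 2.1 and (1), there are $y\in S$, weights $\mu_j\ge0$ with sum one, and $u\ge0$ supported on the active constraints, such that

$$\Bigl\|\sum_j\mu_j\nabla f_{y_j}(x)+H^Tu\Bigr\|\le\varepsilon.$$

Apply Theorem 3.3 to obtain $y'\in S$ and $\sigma\le t$ with $\varepsilon\le\sigma^K$. Put

$$\phi_j=f_{y'_j},\qquad A_j=A(y'_j),\qquad b_j=b(y'_j),\qquad\delta=\sigma^{2d}.$$

For small $\varepsilon$,

$$\Bigl\|\sum_j\mu_j\nabla\phi_j(x)+H^Tu\Bigr\|\le\kappa\sigma^K\le\delta^m.$$

Every nonzero minor of $M(y')$ has modulus at least $\sigma/2$. Up to sign, the rows of each linear system used below are unit vectors or rows of a submatrix of $M(y')$ or of its transpose. By Lemma 2.3, all these systems have Hoffman constants at most $\kappa/\sigma$.

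*Step 2: discarding small weights.* Relabel the indices so that $\mu_1\ge\dots\ge\mu_m$. Let $k$ be the largest index with $\mu_k\ge\delta^{k-1}/m$. Then $\mu_j<\delta^k/m$ for $j>k$, and so

$$\Bigl\|\sum_{j\le k}\mu_j\nabla\phi_j(x)+H^Tu\Bigr\|\le\kappa\delta^k\le\kappa\delta\mu_k.$$

From now on, $j$ ranges over $1,\dots,k$.

*Step 3: correcting the weights.* By Lemmas 4.1 and 2.3, we have $\nabla\phi_j(x)=b_j+A_j\xi_j$ with $\|\xi_j\|\le\kappa/\sigma$. Consider the homogeneous system in the unknowns $(\nu_j,z_j,u')$,

$$\sum_j(\nu_jb_j+A_jz_j)+H^Tu'=0,\qquad u'\ge0,$$

where $u'$ is supported on the active constraints. Hoffman's bound at the point $(\mu_j,\mu_j\xi_j,u)$ gives a solution with

$$|\nu_j-\mu_j|+\|z_j-\mu_j\xi_j\|\le\kappa\sigma^{-1}\delta\mu_k.$$

Hence $\nu_j\ge\mu_k/2$ for small $\varepsilon$, and the vectors $r_j=z_j-\nu_j\xi_j$ satisfy $\|r_j\|\le\kappa\sigma^{2d-2}\mu_k$.

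Put $\phi=\sum_j\nu_j\phi_j$. Then $\nabla\phi(x)=-H^Tu'-\sum_jA_jr_j$. Let $x+w\in C$ and $\alpha=\max_j\|A_jw\|$. Since $\langle H^Tu',w\rangle\le0$, Lemma 4.1 gives

$$\phi(x+w)-\phi(x)\ge\mu_k\bigl(\kappa^{-1}\min\{\alpha,\alpha^d\}-\kappa\sigma^{2d-2}\alpha\bigr).\tag{4}$$

*Step 4: finding a nearby minimizer.* We use a sign-compatible decomposition, as in [22]. Suppose $x+w\in C$ and $\phi(x+w)\le\phi(x)$. For small $\varepsilon$, (4) implies $\alpha\le\kappa\sigma^2$. The system in $v$,

$$A_jv=0\quad\forall j,\qquad\min\{0,H_iw\}\le H_iv\le\max\{0,H_iw\}\quad\forall i,$$

has the solution $v=0$, and $w$ violates it by at most $\kappa\alpha$. So it has a solution with $\|w-v\|\le\kappa\sigma$. Both $x+v$ and $x+w-v$ belong to $C$.

By the first assertion of Lemma 4.1, the difference $\phi(z+v)-\phi(z)$ does not depend on $z$. By (4) applied to $v$, it is nonnegative. Therefore $\phi(x+w-v)\le\phi(x+w)$.

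It follows that a minimizer of $\phi$ on the compact set $\{z\in C:\|z-x\|\le\kappa\sigma\}$ minimizes $\phi$ on all of $C$. Since $\sum_j\nu_jy'_j\in D^+\setminus\{0\}$, this point is weak efficient. Thus

$$\operatorname{dist}(x,\mathrm{WE})\le\kappa\sigma\le\kappa\varepsilon^{1/\gamma}.\qquad\square$$

**Remark 4.2.** If $C$ is bounded, this estimates the Hausdorff distance between $\mathrm{WQ}(\varepsilon)$ and $\mathrm{WE}$, because $\mathrm{WE}\subset\mathrm{WQ}(\varepsilon)$.

The result also applies to ε-efficient points. Suppose $x\in C$ and $f(z)+\varepsilon q-f(x)\notin-\operatorname{int}(D)$ for all $z\in C$. By separation, $x$ is an ε-minimizer of some $f_\lambda$. Ekeland's principle places it within $\sqrt\varepsilon$ of $\mathrm{WQ}(\sqrt\varepsilon)$. On bounded sets, its distance to $\mathrm{WE}$ is therefore $O(\varepsilon^{1/(2\gamma)})$.

## 5. The exact order for homogeneous cones

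A cone is homogeneous if its linear automorphisms act transitively on its interior. We only need the recursive description of these cones.

Start with $P_1=\mathbb R_+$. Given $P_j$, choose an integer $p_j\ge0$ and a linear map $M_j$ into the symmetric $p_j\times p_j$ matrices that is positive definite on $\operatorname{int}(P_j)$. Put

$$Q_j(a,b)=\beta a^2-2a\langle u,b\rangle+\langle M_j(\lambda)b,b\rangle,\qquad(a,b)\in\mathbb R\times\mathbb R^{p_j},$$

$$P_{j+1}=\{(\lambda,u,\beta)\in P_j\times\mathbb R^{p_j}\times\mathbb R:\ Q_j\text{ is positive semidefinite}\}.\tag{5}$$

This is the polar form of the Siegel cone construction. If $D$ is homogeneous of rank $r$, then $D^+$ is linearly isomorphic to such a cone $P_r$ [23,24] (see also [25]). The Lorentz cone has $r=2$ and $p_1=m-2$. The real semidefinite cone has $p_j=j$ and $M_j(\lambda)=\lambda$. In general, $\sum_jp_j=m-r$.

Together with part (a), the next theorem proves Theorem 1.3(b). It does not require homogeneity.

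**Theorem 5.1.** *Suppose $D^+=P_r$ is obtained from (5). Then $e(D)=m-r$, and $\gamma(D,n,2)\ge c\,n^{m-r}$ for some $c=c(D)>0$ and all $n\ge1$.*

**Proof.** Put $e=m-r$. For $y\in\mathbb R^{p_j}$, the injective linear map

$$\iota_y(\lambda)=\bigl(\lambda,\ M_j(\lambda)y,\ \langle M_j(\lambda)y,y\rangle\bigr)$$

sends $P_j$ into $P_{j+1}$. Every interior point of $P_{j+1}$ has the form $\iota_y(\lambda)+s(0,0,1)$ with $\lambda\in\operatorname{int}(P_j)$ and $s>0$. At any point of this form,

$$Q_j(a,b)=\langle M_j(\lambda)(b-ay),b-ay\rangle+sa^2.\tag{6}$$

By induction, $\operatorname{int}(P_r)$ is covered by subcones generated by $r$ nonzero vectors that depend polynomially on $e$ parameters. Normalizing these vectors to lie in $\Lambda$ gives $e(D)\le e$. The reverse inequality will follow from the lower bound and Theorem 1.3(a). The case $e=0$ is trivial, so assume $e\ge1$ and fix an integer $N\ge4$.

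*Step 1: the problem.* Call a stage $j$ *active* if $p_j\ge1$. Regard the data $M_j,u_j,Q_j$ of each stage as linear functions of $\lambda\in P_r$. For an active $j$, let $\tau_j(\lambda)$ be the first coordinate of $u_j$. Let $j_1$ be the first active stage and $j^+$ the next active stage after $j$. If $j$ is the last one, put $\tau_{j^+}=0$.

For an active $j$, write $p=p_j$. Let $\mathcal A_j$ be the polytope of arrays $(a_{ik},b_{ik})\in\mathbb R\times\mathbb R^p$, $1\le i\le p$, $1\le k\le N$, with all entries in $[-1,1]$ and

$$a_{i1}=1,\qquad a_{i,k+1}=(b_{ik})_i\ \ (k<N),\qquad(b_{iN})_i=(b_{i1})_{i+1}\ \ (i<p),\qquad(b_{pN})_p=0.$$

If $b_{ik}=a_{ik}y$ for all $i,k$, these equations imply

$$y_{i+1}=y_i^N\quad(i<p),\qquad y_p^N=0.\tag{7}$$

This is the classical system with a large Łojasiewicz exponent (see [26]).

The decision variables are a scalar $w_0$ and, for each active $j$, a scalar $w_j$, an array $z_j=(a_{jik},b_{jik})$ and a $p_j\times p_j$ matrix $Z_j$. Their number is at most $c'N$, where $c'$ depends only on $D$. The polyhedron $C$ is defined by $0\le w_j\le1$ and $z_j\in w_j\mathcal A_j$ for all active $j$. With a constant $\Theta>0$ to be chosen later, put

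$$\begin{aligned}f_\lambda(x)={}&\langle\lambda,q\rangle w_0^2-2\tau_{j_1}w_0+\sum_{j\text{ active}}\Bigl[\sum_{i,k}Q_j(a_{jik},b_{jik})-2\Theta\tau_{j^+}w_j\Bigr]\\&+\sum_{j\text{ active}}\bigl[\operatorname{tr}(Z_j^TM_jZ_j)-2\tau_j\operatorname{tr}Z_j\bigr].\end{aligned}$$

This expression is linear in $\lambda$, and it is convex in $x$ for $\lambda\in D^+$. So it defines a $D$-convex quadratic map. For $\lambda\in\operatorname{int}(D^+)$ it attains its minimum on $C$, hence $\mathrm{WE}\ne\emptyset$. The blocks $w_0$, $(w_j,z_j)$ and $Z_j$ are minimized independently.

*Step 2: exact solutions.* We claim that

$$x\in\mathrm{WE}\ \text{ and }\ w_j>0\text{ for all active }j\quad\Longrightarrow\quad w_0=0.\tag{8}$$

Let such an $x$ minimize $f_\lambda$, where $\lambda\in\Lambda$. We prove $\tau_j=0$ by descending induction over the active stages.

Suppose $\tau_{j^+}=0$. The minimum of the block $(w_j,z_j)$ is then zero, so $Q_j$ vanishes on every pair of the array $z_j/w_j\in\mathcal A_j$. Optimality in $Z_j$ gives $M_jZ_j=\tau_jI$.

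If $\tau_j\ne0$, then $M_j$ is positive definite. All pairs of the array then satisfy $b=ay$, with $y=M_j^{-1}u_j$. By (7), $y=0$, so $\tau_j=0$, a contradiction. This completes the induction. Finally, $w_0=\tau_{j_1}=0$.

*Step 3: a curve of weights.* Let $t\downarrow0$. Constants may now depend on $N$, but not on $t$ or $\Theta$. Consider the interior points $\lambda_1^\circ=1$ and $\lambda_{j+1}^\circ=(\lambda_j^\circ,0,1)$. We construct bounded points $\lambda_j\in P_j$ and numbers $s_j\in(0,t]$ with two properties:

- (A) $\ell(\lambda_j)\ge\kappa^{-1}s_j\,\ell(\lambda_j^\circ)$ for all $\ell\in P_j^+$, with one constant $\kappa\ge1$;
- (B) for each fixed $\ell\in P_j^+\setminus\{0\}$, there is $c_\ell>0$ such that $\ell(\lambda_j)\ge c_\ell\sqrt{s_j}$ for small $t$.

Begin with $\lambda_1=1$ and $s_1=t$. If $p_j=0$, put $\lambda_{j+1}=(\lambda_j,1)$ and $s_{j+1}=s_j$. Both properties persist.

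If $p=p_j\ge1$, put

$$\eta=\frac{s_j}{(M_j(\lambda_j))_{11}},\qquad y=(\eta,\eta^N,\dots,\eta^{N^{p-1}}),$$

$$s_{j+1}=\eta^{2N^p},\qquad\lambda_{j+1}=\iota_y(\lambda_j)+s_{j+1}(0,0,1).$$

By (B), $\eta=O(\sqrt{s_j})$. Consequently

$$s_{j+1}=O\bigl(s_j^{N^p}\bigr),\qquad\tau_j=s_j+O(\eta^N)=s_j(1+o(1)).\tag{9}$$

For $\ell\in P_{j+1}^+$, property (A) applied to $\ell\circ\iota_y$ gives

$$\ell(\lambda_{j+1})\ge\kappa^{-1}s_j\,\ell(\iota_y\lambda_j^\circ)+s_{j+1}\,\ell(0,0,1).\tag{10}$$

Since $s_{j+1}\le s_j$ and $\iota_y\lambda_j^\circ+(0,0,1)$ tends to the interior point $\lambda_{j+1}^\circ$, property (A) follows for $j+1$.

To check (B), fix $\ell\ne0$. The function $y\mapsto\ell(\iota_y\lambda_j^\circ)$ is a nonnegative polynomial of degree at most two. If $\ell(0,0,1)>0$, its quadratic part is positive definite. Otherwise its value at $0$ is $\ell(\lambda_{j+1}^\circ)>0$. In either case it is at least a constant times $\|y\|^2$ near $0$. By (10), $\ell(\lambda_{j+1})$ is at least a constant times $s_j\eta^2$, and hence at least a constant times $\eta^4$. As $N\ge4$, we have $\eta^4\ge\sqrt{s_{j+1}}$, which proves (B).

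Put $\lambda=\lambda_r$. It is bounded and its first coordinate is $1$, so $\langle\lambda,q\rangle$ stays between two positive constants. By (9), $s_r=O(t^{N^e})$.

*Step 4: approximate solutions.* For an active $j$, let $g_j$ be the minimum of $\sum_{i,k}Q_j(a_{ik},b_{ik})$ on $\mathcal A_j$. With the vector $y$ of that stage, take $a_{ik}=y_i^{k-1}$ and $b_{ik}=a_{ik}y$, and then replace the entry $(b_{pN})_p=\eta^{N^p}$ by $0$. The resulting array lies in $\mathcal A_j$, and (6) gives $g_j=O(s_{j+1})$.

If $j$ is not the last active stage, then $s_{j^+}=s_{j+1}$. By (9), we can fix $\Theta$ so that $g_j\le\Theta\tau_{j^+}$ for all these stages and all small $t$. Then $w_j=1$ minimizes $g_jw_j^2-2\Theta\tau_{j^+}w_j$ on $[0,1]$.

Define $x_t\in C$ by taking $w_j=1$, an array $z_j$ attaining $g_j$, and

$$Z_j=\tau_jM_j^{-1},\qquad w_0=\tau_{j_1}/\langle\lambda,q\rangle.$$

By (A), $M_j(\lambda_j)\succeq\kappa^{-1}s_jM_j(\lambda_j^\circ)$. So the matrices $Z_j$, and hence the points $x_t$, are bounded. Every block of $x_t$ is optimal except the last block $(w_j,z_j)$, whose error is $O(s_r)$. Moreover, (8) and (9) give $\operatorname{dist}(x_t,\mathrm{WE})\ge c''t$ for some $c''>0$.

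By Ekeland's principle and Lemma 2.1, there is $\hat x_t\in\mathrm{WQ}(\varepsilon_t)$ with $\|\hat x_t-x_t\|\le\varepsilon_t$, where $\varepsilon_t$ is a constant multiple of $t^{N^e/2}$. For small $t$, we have $\operatorname{dist}(\hat x_t,\mathrm{WE})\ge c''t/2$. Every admissible exponent is therefore at least $N^e/2$.

The problem has at most $c'N$ variables. Since $\gamma(D,n,2)$ is nondecreasing in $n$ and at least $1$, the lower bound follows for all $n$. $\square$

## 6. A lower bound for non-polyhedral semialgebraic cones

A general semialgebraic cone has no description like (5). Instead, we construct a convex quadratic family whose degeneracy locus has high order of contact with the boundary of a planar image of $\Lambda$.

**Lemma 6.1.** *Suppose $D$ is semialgebraic and not polyhedral, and let $k\ge1$. There are an affine image $\Omega\subset\{(t,s):s\ge0\}$ of $\Lambda$, an affine function $a$, and real numbers $\tau_j,\omega_j$, such that*

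$$g(t,s)=a(s)-\sum_{j=1}^k\frac{(t-\tau_j)^2+\omega_j^2}{s+j}\tag{11}$$

*has the following properties.*

(i) *$0\in\Omega$, $g(0)=0$, and $g>0$ on $\Omega\setminus\{0\}$.*

(ii) *For small $t$, there are points $(t,\chi(t))\in\Omega$ with $g(t,\chi(t))=O(t^{2k})$.*

**Proof.** By Klee's theorem [27], a compact convex set is a polytope if all its planar projections are polytopes. So $\Lambda$ has a planar affine image $\Omega_1$ that is not a polytope. Being semialgebraic, its boundary contains an analytic arc with nonzero curvature.

Choose affine coordinates such that $\Omega_1\subset\{s\ge0\}$ and, near the origin, $\Omega_1$ is the epigraph of an analytic function $\chi_1(t)=t^2+O(t^3)$. By convexity and compactness, $t^2\le c_0s$ on $\Omega_1$ for some $c_0$.

Let $\Omega_\delta$ be the image of $\Omega_1$ under $(t,s)\mapsto(t/\delta,s/\delta^2)$. The inequality $t^2\le c_0s$ still holds on $\Omega_\delta$. As $\delta\downarrow0$, the boundary function $\chi_\delta(t)=\chi_1(\delta t)/\delta^2$ tends to $t^2$, with all derivatives, uniformly on compact intervals.

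Put $\Pi(s)=\prod_{j=1}^k(s+j)$ and expand

$$\psi(s)=\frac{s^k(1+s)}{\Pi(s)}=s+\theta_0+\sum_{j=1}^k\frac{\theta_j}{s+j}.$$

Fix $\eta>0$ with $\eta|\theta_j|\le1/4$ for all $j\ge1$. For $|\alpha_j|,|\beta_j|\le1/4$, define

$$g(t,s)=\eta\psi(s)+\sum_{j=1}^k\frac{s-t^2+\alpha_jt+\beta_j}{s+j}.\tag{12}$$

This function has the form (11), with $\tau_j=\alpha_j/2$ and $\omega_j^2=j-\beta_j-\eta\theta_j-\alpha_j^2/4>0$. In particular, it is concave on $\{s\ge0\}$.

The $2k$ functions $1/(t^2+j)$ and $t/(t^2+j)$ form a basis of the space of quotients $P(t)/\Pi(t^2)$ with $\deg P<2k$. Their Taylor coefficients of orders $0,\dots,2k-1$ at the origin therefore form an invertible matrix. Also, for $\alpha=\beta=0$, we have $g(t,t^2)=\eta\psi(t^2)=O(t^{2k})$.

Consequently, for small $\delta$, the linear equations expressing $g(t,\chi_\delta(t))=O(t^{2k})$ have a unique solution $(\alpha,\beta)$, and this solution tends to zero with $\delta$. For this choice, Taylor's formula gives

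$$\frac{g(t,\chi_\delta(t))}{t^{2k}}\longrightarrow\frac{\eta(1+t^2)}{\Pi(t^2)}>0\qquad(\delta\downarrow0),\tag{13}$$

uniformly on compact intervals.

On $\{t^2\le c_0s\}$, the sum in (12) is bounded below independently of $\alpha$ and $\beta$, while $\psi(s)\to\infty$ as $s\to\infty$. So there is $T$, independent of $\delta$, such that $g>0$ on $\Omega_\delta\cap\{s\ge T\}$.

The sets $\Omega_1\cap\{s\le\delta^2T\}$ shrink to the origin. For small $\delta$, all boundary points of $\Omega_\delta$ with $s\le T$ therefore lie on the graph of $\chi_\delta$, and they satisfy $t^2\le c_0T$. By (13), $g$ is positive on the whole boundary except at the origin, where it vanishes. By concavity it is also positive in the interior. Take $\Omega=\Omega_\delta$ and $\chi=\chi_\delta$. $\square$

**Proof of Theorem 1.3(c).** Take the data of Lemma 6.1, and let $(t,s)\in\Omega$ denote the image of $\lambda\in\Lambda$. Put $C=\mathbb R^{2k+2}$, with variables $x=(v,w,y_1,z_1,\dots,y_k,z_k)$, and define

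$$f_\lambda(x)=a(s)v^2+w^2-2tw+\sum_{j=1}^k\bigl[(s+j)(y_j^2+z_j^2)-2(t-\tau_j)vy_j-2\omega_jvz_j\bigr].$$

The coefficients are affine on $\Lambda$, so they extend to linear functions on $\mathbb R^m$. Thus they define a quadratic map $f$. Completing squares gives

$$f_\lambda(x)=g(t,s)v^2+(w-t)^2-t^2+\sum_{j=1}^k(s+j)\left[\Bigl(y_j-\frac{(t-\tau_j)v}{s+j}\Bigr)^2+\Bigl(z_j-\frac{\omega_jv}{s+j}\Bigr)^2\right].$$

Hence $f$ is $D$-convex, and every $f_\lambda$ attains its minimum. A minimizer satisfies $w=t$, and it satisfies $v=0$ unless $(t,s)=0$. Therefore

$$\emptyset\ne\mathrm{WE}\subset\{x:vw=0\}.$$

For small $t>0$, choose $\lambda$ with image $(t,\chi(t))$. Let $x_t$ have $v=w=t$, with $y_j$ and $z_j$ chosen so that the squares in the sum vanish. The points $x_t$ are bounded, and

$$\|\nabla f_\lambda(x_t)\|=2t\,g(t,\chi(t))=O(t^{2k+1}),\qquad\operatorname{dist}(x_t,\mathrm{WE})\ge t.$$

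By Lemma 2.1, $\gamma(D,2k+2,2)\ge2k+1$. Monotonicity gives $\gamma(D,n,d)\ge n-2$ for $n\ge4$. For $n\le3$ the inequality holds by definition. $\square$

**Corollary 6.2.** *Let $D$ be a solid pointed closed convex semialgebraic cone, and let $d\ge2$. Then $\sup_n\gamma(D,n,d)<\infty$ if and only if $D$ is polyhedral. If $e(D)=1$, then $\gamma(D,n,d)$ has exact order $n$. In particular, this is so whenever $m=3$ and $D$ is not polyhedral.*

**Proof.** Combine parts (a) and (c) of Theorem 1.3 with the properties of $e(D)$ stated after Definition 2.2. $\square$

The last example shows that some regularity of the cone is necessary for a Hölder rate to exist at all.

**Example 6.3.** Let $q=(1,0,0)$, and let $D^+\subset\mathbb R^3$ be generated by the convex set

$$\Lambda=\{(1,t,s):\exp(-1/|t|)\le s\le\exp(-3)\},$$

where the lower bound is read as $0$ at $t=0$. On $C=\mathbb R^2$, the map $f(v,w)=(w^2,-2w,v^2)$ is $D$-convex, since $f_\lambda=w^2-2tw+sv^2$. As above, $\emptyset\ne\mathrm{WE}\subset\{vw=0\}$. For small $t>0$, the point $(1,t)$ belongs to $\mathrm{WQ}(2\exp(-1/t))$ and lies at distance at least $t$ from $\mathrm{WE}$. Hence $\gamma(D,2,2)=\infty$.
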